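# NEAR-OPTIMAL INTERDICTION OF CONVEX s–t FLOWS WITH POLYLOGARITHMIC EXCESS RESOURCES IN QUASI-POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract**—An enemy ships one commodity from a source to a sink in a directed network with convex arc costs, while an interdictor breaks arcs subject to any number of resource limits. We give a randomized quasi-polynomial time algorithm that exceeds each limit by at most a polylogarithmic factor and is otherwise nearly optimal: the enemy's profit at price (1−ε)P is at most what the best feasible plan would leave him at price P. With the same running time and excess, we obtain (1+ε)-approximations for interdicting shortest paths, maximum flows and effective resistance, and related guarantees for minimum cost flows and flows over time. For fixed ε, α > 0, a polynomial time version exceeds each of L limits by a factor O(n^α log 2L), where n is the size of the network. The method rounds continuous node potentials rather than cuts.

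Keywords: Network interdiction, shortest path, minimum cost flow, multiple resources, valid inequality, approximation algorithm

## 1. INTRODUCTION

Wood [1] turned maximum flow interdiction into an integer program by dualizing the enemy's problem. The dual variables can be taken to be 0 or 1, so an optimal plan attacks a single cut. He then extended the model to several resources. In treating several commodities he also met continuous dual variables, for which the cut interpretation is lost and the model must be linearized with upper bounds.

Continuous duals appear even with one commodity, as soon as the enemy cares about time or cost [2]. A good plan may then force many small detours without disconnecting anything. This paper asks what can be guaranteed for such models.

**PROBLEM 1.** An enemy earns P for each unit of flow he sends from s to t in a directed network, and pays a convex cost for the flow on each arc. Breaking arc a uses r_{al} ≥ 0 units of resource l, for l = 1,…,L, and R_l > 0 units are available. Choose arcs to break, within these limits, so as to minimize the enemy's maximum profit.

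Let n be the number of nodes plus the number of arcs, and assume that the costs are presented as in Section 2. For 0 < ε < 1, we find in randomized quasi-polynomial time a plan that exceeds each limit by at most a factor

B = (ε⁻¹ log n)^{O(1)} log 2L.

At price (1−ε)P, this plan leaves the enemy no more profit than an optimal plan leaves him at price P. For example, if some feasible plan raises the s–t distance of a directed network to P, then we raise it to at least (1−ε)P.

The strongest earlier guarantees we know of concern one resource and integral duals. For maximum flow, Burch et al. [3] obtain either a (1+ε)-approximation or a plan that is at least as good as the optimum and uses at most 1+1/ε times the budget. Chestnut and Zenklusen [4] extend this to a class of problems with 0–1 objectives and integral duals. They also give a 2(|N|−1)-approximation that respects the budget in undirected networks [5].

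For shortest paths, the known ratios are polynomial. Baier et al. [6] approximate the least number of arcs that must be broken to achieve a given distance within O(|N|^{2/3}), for unit lengths and with no relaxation of the distance. With several resources, adding the normalized constraints together loses a factor L. Charikar, Gupta and Schwartz [7] obtain O(√|N|) for undirected cuts with one constraint per node. We know of no published polylogarithmic guarantee for directed shortest path interdiction, even with one resource and a relaxed distance.

Several of our tools come from elsewhere. The relaxation is of Sherali–Adams type [8]. Recursive conditioning was used by Li, Xu and Zhang [9] and by Makarychev, Ovsiankin and Tani [10] to find paths that meet many budgets. Our min-max representation resembles the regularization of Lasry and Lions [11], and our control of near-ties by exponential shifts follows Miller, Peng, Vladu and Xu [12]. The new step is a rounding procedure that concentrates the increase of a potential on a few breakable arcs while preserving its convex cost elsewhere.

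Sections 2 and 3 give notation and known limits. Sections 4 to 6 give the relaxation, the procedure and the proof. Applications and two examples follow.

## 2. DEFINITIONS AND NOTATION

Let G = (N,A) be directed, with distinct nodes s and t, and let n = |N|+|A|. Write x⁺ = max(x,0) and clip(x) = min(x⁺,1).

A *plan* is a set X ⊆ A. It is *B-feasible* if Σ_{a∈X} r_{al} ≤ BR_l for all l, and *feasible* if this holds with B = 1. An arc with r_{al} > R_l for some l is *unbreakable*. Our plans never contain such arcs.

The cost of arc a is a nonnegative closed convex function of its flow x ≥ 0. It is zero at x = 0 and is infinite above the capacity, if there is one. It is presented through its conjugate

φ_a(y) = sup_{x≥0} {xy − cost_a(x)}.

This function is convex, nondecreasing and zero for y ≤ 0. We assume that it is finite and that on rational arguments it takes rational values computable in polynomial time. For capacity u_a and unit cost c_a, it is φ_a(y) = u_a(y−c_a)⁺.

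By network flow duality [13], the enemy's maximum profit under plan X is

Z(X,P) = min { Σ_{a=(i,j)∉X} φ_a(π_j−π_i) : π_s = 0, π_t = P }.

We take this as the definition of Z. Thus Problem 1 is:

**MODEL 1**

min Σ_{a=(i,j)∈A} (1−γ_a) φ_a(π_j−π_i),

s.t. π_s = 0, π_t = P,

Σ_a r_{al}γ_a ≤ R_l for all l,

γ_a ∈ {0,1} for all a.

Let Z*(P) be its optimal value. Truncating the potentials to [0,P] does not increase the objective.

As is customary, we count exact sampling from uniform and exponential distributions, and arithmetic on the samples, as elementary operations.

## 3. COMPLEXITY

Known results explain why we relax both the resource limits and the price.

First, a constant excess is unlikely to suffice in polynomial time, even with one resource. Under the Unique Games Conjecture, shortest path interdiction has no polynomial time approximation with constant factors on both distance and budget [14].

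Second, quasi-polynomial time is unlikely to remove the dependence on L. When all flow can be stopped, Problem 1 asks for an s–t cut satisfying L budgets. For any fixed β > 0, the min-max version of this problem cannot be approximated within log^{1−β}L unless NP has quasi-polynomial time algorithms [15].

Third, taking ε = 0 would approximate the least cost of reducing a maximum flow to an exact target. That problem is at least as hard to approximate as densest k-subgraph, up to a polynomial change in the ratio [16].

## 4. A LINEAR PROGRAMMING RELAXATION

Rescale the arguments of the φ_a so that P = 1. Choose an integer K ≥ 3 and a rational δ > 0 with

δ ≤ ε/(100K) and δ^{K−2} ≤ n⁻². (1)

Define

- Λ = ⌈ln(2n/δ)⌉ and q = δ/(100Λ);
- M = ⌈q⁻¹²⌉ and T = ⌈q⁻¹⁵⌉;
- η = 1/⌈n/δ⌉, ρ = 1+δ and κ = ρ⁴/(1−δ)⁴.

Then κ^K ≤ e^{9δK} ≤ 1+ε/10.

Replace each breakable arc a = (i,j) by a *breakable link* (i,k) followed by a *priced link* (k,j), where k is a new node. The breakable link inherits the resource requirements of a. Each unbreakable arc becomes a single priced link. The priced link e belonging to a has cost function ψ_e(y) = φ_a(y−η). The resulting network has at most n nodes and at most n links of each kind.

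Potentials will lie in Γ = {0,η,2η,…,1}. For each set S of at most 2K+2 nodes, the variables of the relaxation form a probability distribution μ_S on Γ^S. These distributions must agree on their common marginals and must give π_s = 0 and π_t = 1 with probability one. A function h of at most 2K+2 potentials therefore has a well-defined average ⟨h⟩, which is linear in the variables.

**MODEL 2**

min Σ_{priced e=(i,j)} ⟨ψ_e(π_j−π_i)⟩,

s.t. the conditions just stated, and

Σ_{breakable e=(i,j)} r_{el} ⟨1_E · 1[π_j>π_i]⟩ ≤ R_l ⟨1_E⟩ (2)

for every l and every assignment E of values to at most 2K nodes.

Wood's Type I inequality [1] applies the resource limit under the hypothesis that one node lies on the source side of a cut. Constraints (2) apply it under every hypothesis about 2K potentials.

**LEMMA 1.** *The optimal value Z_LP of Model 2 is at most Z\*(1).*

**PROOF.** Take an optimal solution of Model 1 with potentials in [0,1], and round these down to Γ. Each difference increases by less than η. Give the new node of arc (i,j) the potential of j if the arc is broken, and that of i otherwise. The potential can increase along a breakable link only if its arc is broken. Hence the point mass at this assignment satisfies (2), and its cost is at most Z*(1). ■

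Fix an optimal solution. When ⟨1_E⟩ > 0, write ⟨h⟩_E = ⟨1_E h⟩/⟨1_E⟩. No calculation below involves more than 2K+2 potentials at once, so the usual rules of conditional expectation apply. The symbol 𝔼 will refer only to the algorithm's own random choices.

## 5. A ROUNDING PROCEDURE

The mean potential ⟨π_v⟩ has low cost, but it may increase slightly along every breakable link. An average of a few true solutions would have low cost and would also break few arcs. We cannot sample true solutions from Model 2, so we imitate them recursively.

### 5.1. A Local Representation

A *state* τ = (E,I) consists of an assignment E of positive probability and an interval I = [a,b] ⊆ [0,1] with a < b. Within a state, define

p_v = clip((π_v−a)/(b−a)), p^y_v = (p_v−p_y)⁺,

f(v) = ⟨p_v⟩_E, d(u,v) = ⟨(p_v−p_u)⁺⟩_E, d_y(u,v) = ⟨(p^y_v−p^y_u)⁺⟩_E.

We add a subscript for the state when needed. For nodes y and z, define the penalties

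Δ_y(v) = d(v,y) + δd(y,v),

Δ_{yz}(v) = ρ[d_y(z,v) + δd_y(v,z)],

and the function

F_{yz}(v) = f(y) − ρδd(y,z) + ρ²⟨min(p^y_v,p^y_z)⟩_E. (3)

The penalties are nonnegative, and Δ_v(v) = Δ_{yv}(v) = 0.

**LEMMA 2.** *For all nodes u, v, y and z,*

F_{yz}(v) = f(v) + Δ_y(v) − Δ_{yz}(v), (4)

d(y,z) ≤ Δ_y(u)/δ + d(u,v) + Δ_{yz}(v)/δ. (5)

**PROOF.** Since f(y)+d(y,v) = f(v)+d(v,y), we have

f(y) + ρd(y,v) = f(v) + Δ_y(v).

The average of min(p^y_v,p^y_z) equals both d(y,v)−d_y(z,v) and d(y,z)−d_y(v,z). Add the first expression to δ times the second to obtain

ρ⟨min(p^y_v,p^y_z)⟩_E = d(y,v) + δd(y,z) − Δ_{yz}(v)/ρ.

Substitution in (3) proves (4). Finally,

d(y,z) ≤ d(y,v) + d_y(v,z) ≤ d(y,u) + d(u,v) + d_y(v,z),

which gives (5). ■

Thus f(v) = min_y max_z F_{yz}(v). The function F_{yz} depends on the potential of v only through its truncation to the interval from p_y to max(p_y,p_z). By (5), this interval is short on average when both penalties are small.

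### 5.2. Random Shifts

Draw independent exponential variables ξ_y of mean q³/Λ, one for each node y. Say that y is *close at v* if Δ_y(v)−ξ_y is within 100q⁴ of its minimum over y. Redraw the family until every ξ_y is at most q³ and at most Λ nodes are close at each v.

Independently for each y, draw exponential variables ξ_{yz} of mean q⁴/Λ. Say that z is *y-close at v* if Δ_{yz}(v)−ξ_{yz} is within 100q⁵ of its minimum over z. Redraw this family until every ξ_{yz} is at most q⁴ and at most Λ nodes are y-close at each v.

A link e = (i,j) is *short* in the state if d(i,j) ≤ q², and *long* otherwise. It *selects* the pair (y,z) if y is close at i and z is y-close at j.

**LEMMA 3.** *A link selects at most Λ² pairs, and at most (1−δ)⁻⁴ pairs in expectation. If a short link selects (y,z), then d(y,z) ≤ 2q².*

**PROOF.** Consider one family before any redrawing, and one node v. The tolerance for being close is δ times the mean of a shift.

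Condition on which k indices have the smallest shifted penalties, and on all the other shifted penalties. By memorylessness, the amounts by which these k values lie below the next one are independent, and each is stochastically at least an exponential variable of the given mean. Hence more than k indices are close with probability at most (1−e^{−δ})^k ≤ δ^k.

It follows that the expected number of close indices is at most 1/(1−δ). It also follows that a family is rejected with probability at most ne^{−Λ}+nδ^Λ ≤ δ. After redrawing, the expected number is therefore at most (1−δ)⁻². Independence of the families proves the first assertion.

Each minimum is at most zero, because the index v has zero penalty. A selected pair therefore has Δ_y(i) ≤ 2q³ and Δ_{yz}(j) ≤ 2q⁴. Now apply (5). ■

### 5.3. The Procedure

A *call* has a state τ and a height h, and returns a function Y_τ from the nodes to [0,1]. We also use τ to name the call. At height zero it returns f. At positive height it does the following.

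1. Draw the shifts of Section 5.2.

2. For each ordered pair (y,z), draw M independent samples of (π_y,π_z) from their distribution conditional on E. For each sample put w = (p_z−p_y)⁺. If w > 0, make an independent *child* call c of height h−1, and put w_c = w. The child's assignment is E together with the sampled values. Its interval is I ∩ [π_y,π_z], whose length is w_c|I|.

3. Compute

   F̃_{yz}(v) = f(y) − ρδd(y,z) + (ρ²/M) Σ_{children c of (y,z)} w_cY_c(v),

   H(v) = min_y max_z {F̃_{yz}(v) − ξ_y + ξ_{yz}}.

4. Draw θ uniformly from [0,1], independently of everything else, and return

   Y_τ(v) = clip(M(H(v)−θ)).

A *run* is a call of height K with the empty assignment and I = [0,1]. Make T independent runs and let Ȳ be the average of their outputs. The plan X consists of the arcs whose breakable link (i,k) has Ȳ(k)−Ȳ(i) > η.

## 6. VALIDITY OF THE PROCEDURE

### 6.1. Accuracy

Fix a call of positive height, a pair (y,z) and a node v. With each of the M samples associate a lower and an upper variable.

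- If w = 0, both are zero.
- If the child c has height zero, both equal w_cf_c(v).
- Otherwise they are w_c·1[θ_c ≤ f_c(v)−3q³] and w_c·1[θ_c < f_c(v)+3q³].

The M variables of each kind are independent and lie in [0,1]. The mean of w is d(y,z), and the mean of w_cf_c(v), read as zero when w = 0, is ⟨min(p^y_v,p^y_z)⟩_E. So the lower and upper variables have means within 3q³d(y,z) of the latter quantity.

Call a run *regular* if, for every such call, pair and node, both sample averages are within q⁵/2 of their means.

**LEMMA 4.** *All T runs are regular with probability at least 1−δ. In a regular run, every call of positive height satisfies:*

*(a) |H(v)−f(v)| ≤ 2q³ for all v.*

*(b) Each short link (i,j) selects a pair (y,z) with H(j)−H(i) ≤ F̃_{yz}(j)−F̃_{yz}(i).*

**PROOF.** By Hoeffding's inequality [17] and a union bound, the probability of an irregular run is at most

4Tn³(n²M)^K exp(−Mq¹⁰/2).

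Since ln(1/q) ≤ 3Λ, the logarithm of the factor before the exponential is at most (41K+51)Λ ≤ 1/q. The probability is thus at most exp(1/q−1/(2q²)) ≤ δ.

We prove (a) and (b) by induction on height. By (a) for the children, and because 1/M ≤ q³, each w_cY_c(v) lies between its lower and upper variables. Therefore, at every node,

|F̃_{yz} − F_{yz}| ≤ 4q³d(y,z) + q⁵.

By (5), for any nodes u and v this error is at most

q²[Δ_y(u) + Δ_{yz}(v)] + 4q³d(u,v) + q⁵. (6)

Put Q_y(v) = max_z {F̃_{yz}(v)+ξ_{yz}} − f(v). Use (4), and (6) with u = v, taking z = v for the lower bound. This gives

|Q_y(v) − Δ_y(v)| ≤ q²Δ_y(v) + 2q⁴. (7)

Consequently H(v)−f(v) = min_y {Q_y(v)−ξ_y} lies in [−q³−2q⁴, 2q⁴]. This proves (a).

For (b), let y attain the minimum defining H(i). Then Q_y(i)−ξ_y ≤ 2q⁴, so (7) gives Δ_y(i) ≤ 2q³. A minimizer y′ of Δ_{y′}(i)−ξ_{y′} has Δ_{y′}(i) ≤ q³. The error in (7) is at most 3q⁴ for each of y and y′. Hence y is close at i.

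For this y, let z maximize F̃_{yz}(j)+ξ_{yz}, and let z′ minimize Δ_{yz′}(j)−ξ_{yz′}. Then Δ_{yz′}(j) ≤ q⁴. The link is short, so (6) with u = i and v = j bounds the error of any pair (y,x) by q²Δ_{yx}(j)+7q⁵. Comparing z with z′ by means of (4) yields

Δ_{yz}(j)−ξ_{yz} ≤ Δ_{yz′}(j)−ξ_{yz′} + q²[Δ_{yz}(j)+Δ_{yz′}(j)] + 14q⁵.

This first implies Δ_{yz}(j) ≤ 2q⁴, and then that z is within 15q⁵ of the minimum. So the link selects (y,z).

Finally, F̃_{yz}−ξ_y+ξ_{yz} is at most H at i and at least H at j. Subtraction proves (b). ■

### 6.2. Increments

For every call τ and link e = (i,j), we define a bound D_τ(e) on the increase of Y_τ along e. The definition applies whether or not the run is regular.

At height zero let D_τ(e) = d(i,j). At positive height, let C_τ(e) be the set of children belonging to the pairs that e selects. Put

S = ρ²M d(i,j) if e is long,

S = ρ² Σ_{c∈C_τ(e)} w_cD_c(e) if e is short.

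Let x = M(H(i)−θ). The *gain* g = g_τ(e) is the fraction of the interval [x,x+S] that lies in [0,1], with g = 0 if S = 0. Define

D_τ(e) = gS = clip(x+S) − clip(x).

In a regular run,

Y_τ(j) − Y_τ(i) ≤ D_τ(e). (8)

This is clear at height zero. At positive height it suffices to show that M(H(j)−H(i)) ≤ S. For a short link this follows from Lemma 4(b) and induction. For a long link, Lemma 4(a) gives H(j)−H(i) ≤ d(i,j)+4q³ ≤ ρd(i,j).

Neither H nor S depends on the call's own θ. With all other choices fixed, x is uniform on an interval of length M. Therefore

0 ≤ g ≤ 1, 𝔼_θ g ≤ 1/M, Pr_θ(g>0) ≤ (1+S)/M. (9)

A call thus collects contributions from about M children and passes on an expected fraction of at most 1/M. The next lemma gives concentration for any quantity that behaves in this way.

For each link e = (i,j) under consideration, let χ_e ≥ 0 be a function of (π_i,π_j), and put s_τ(e) = ⟨χ_e⟩_E. Let V_τ(e) ≥ 0 be determined by the call τ and its descendants. At positive height define

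W_τ(e) = ρ²M s_τ(e) if e is long,

W_τ(e) = ρ² Σ_{c∈C_τ(e)} V_c(e) if e is short.

Say that V is *controlled by χ* if V_τ(e) ≤ s_τ(e) at height zero and, at positive height,

V_τ(e) ≤ W_τ(e) and 𝔼_θ V_τ(e) ≤ W_τ(e)/M.

**LEMMA 5.** *Let V be controlled by χ, and put t₀ = δ/(MΛ²). Suppose that weights λ_e ≥ 0 satisfy κ^h Σ_e λ_e⟨χ_e⟩_E ≤ t₀ for every assignment E of positive probability to at most 2K nodes. Then a call τ of height h satisfies*

𝔼 exp(Σ_e λ_eV_τ(e)) ≤ exp(κ^h Σ_e λ_es_τ(e)).

*In particular, 𝔼V_τ(e) ≤ κ^h s_τ(e).*

**PROOF.** We use induction on h, the case h = 0 being immediate. Write V = Σλ_eV_τ(e) and W = Σλ_eW_τ(e). We have 0 ≤ V ≤ W and 𝔼_θV ≤ W/M, and W does not depend on θ. Convexity gives

𝔼_θ e^V ≤ 1 + (e^W−1)/M. (10)

Fix the shifts. The samples and their child calls are then independent. A child of (y,z) enters W with weight ρ²λ_e on each short link that selects (y,z), and with weight zero on the other links. These weights satisfy the hypothesis for height h−1.

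Given the child's sample, induction bounds its exponential moment by e^u, where

u = κ^{h−1}ρ² Σ_{short e selecting (y,z)} λ_es_c(e) ≤ t₀.

For 0 ≤ u ≤ δ we have e^u ≤ 1+ρu. Also, s_c(e) has mean at most s_τ(e), if it is read as zero for a sample without a child. Average over each sample and multiply the resulting bounds. Including the long links, we get

𝔼(e^W | shifts) ≤ e^{Mv}, where v = ρ³κ^{h−1} Σ_e n_eλ_es_τ(e).

Here n_e is the number of pairs selected by e if e is short, and n_e = 1 if e is long.

By Lemma 3, Mv ≤ MΛ²t₀ = δ and 𝔼n_e ≤ (1−δ)⁻⁴. Hence (10) gives

𝔼e^V ≤ 1 + ρ𝔼v ≤ 1 + κ^h Σ_e λ_es_τ(e).

This proves the first assertion. The second follows from Jensen's inequality, using one sufficiently small positive weight. ■

### 6.3. Priced and Breakable Links

**LEMMA 6.** *For each priced link e = (i,j), the T runs determine a finite measure ν_e on Γ² with the following properties.*

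*(a) 𝔼∫χ dν_e ≤ κ^K⟨χ⟩ for every nonnegative function χ(π_i,π_j).*

*(b) If all runs are regular, then Ȳ(j)−Ȳ(i) ≤ ∫(π_j−π_i)⁺ dν_e.*

*(c) With probability at least 1−δ, all these measures have mass at most 1+ε/2.*

**PROOF.** Given χ, define V_τ(e) = s_τ(e) at height zero and V_τ(e) = g_τ(e)W_τ(e) otherwise. By (9), V is controlled by χ. The gains do not depend on χ. So the average of V over the roots of the T runs is a positive linear functional of χ, and this defines ν_e. Lemma 5 gives (a).

For χ = (π_j−π_i)⁺ we have |I|d(i,j) ≤ s_τ(e). A child's interval has length w_c|I|, so induction gives |I|D_τ(e) ≤ V_τ(e). Together with (8), this proves (b).

For (c), apply Lemma 5 to each run with χ = 1 and the single weight λ_e = t₀/2. By independence and Markov's inequality, the mass of ν_e exceeds κ^K+δ with probability at most exp(−t₀Tδ/2) ≤ e^{−Λ}. There are at most n priced links, and κ^K+δ ≤ 1+ε/2. ■

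**LEMMA 7.** *Let B = 2(K+1)T(2+ln L). The probability that all runs are regular but X is not B-feasible is at most 2δ.*

**PROOF.** Define a mark b_τ(e) ∈ {0,1} for each breakable link e = (i,j). At height zero the mark is 0. At positive height, put b* = 1 if e is long or is marked in some child in C_τ(e), and b* = 0 otherwise. Set

b_τ(e) = b*·1[g_τ(e)>0].

We show that unmarked links have negligible increments and that marked links use few resources.

Put U_τ(e) = (1−b_τ(e))D_τ(e). We claim that 𝔼U_τ(e) ≤ q^h at height h. This is clear for h = 0. At positive height, U_τ(e) = 0 whenever b* = 1, and in particular when e is long. For a short link,

U_τ(e) ≤ gρ² Σ_{c∈C_τ(e)} w_cU_c(e).

By (9), induction and Lemma 3,

𝔼U_τ(e) ≤ ρ²(1−δ)⁻⁴ · 2q² · q^{h−1} ≤ q^h.

By Markov's inequality and (1), the probability that the average of U over the roots exceeds η for some link is at most nq^K/η ≤ δ. Outside this event, if all runs are regular, (8) shows that each arc of X has its link marked at some root.

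Next define, at height h,

V_τ(e) = b_τ(e) + (K−h)D_τ(e).

We claim that V is controlled by χ_e = (K+1)·1[π_j>π_i]. Note that s_τ(e) ≥ (K+1)d(i,j), which settles height zero. At positive height,

b* + (K−h+1)S ≤ W_τ(e). (11)

For a short link, (11) follows from the definitions and w_c ≤ 1. For a long link we have S ≥ 1, so the left side is at most (K+1)S ≤ ρ²Ms_τ(e).

Now V_τ(e) ≤ b*+(K−h)S ≤ W_τ(e). Also, by (9) and (11),

𝔼_θV_τ(e) ≤ [b*(1+S) + (K−h)S]/M ≤ W_τ(e)/M.

This proves the claim.

At a root, V equals the mark. Fix a resource l, put λ = t₀/(2(K+1)), and take the weights λ_e = λr_{el}/R_l. Constraints (2) give the hypothesis of Lemma 5. Let O_l be the sum of r_{el}/R_l over the links marked at a root, added over all runs. Then

𝔼 exp(λO_l) ≤ exp(Tt₀).

With probability at least 1−δ/L, therefore,

O_l ≤ 2(K+1)[T + ln(L/δ)/t₀] ≤ B.

The last step uses ln(1/δ) ≤ Λ and Λ/t₀ ≤ T. A union bound over the resources finishes the proof. ■

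We can now prove the main result.

**THEOREM 1.** *Consider Problem 1 under the assumptions of Section 2, with P > 0 and 0 < ε < 1. A randomized algorithm finds a B-feasible plan X with*

Z(X,(1−ε)P) ≤ Z*(P).

*It can be run with either of the following guarantees.*

*(a) B = (ε⁻¹ log n)^{O(1)} log 2L, in expected time (n/ε)^{O(log n)} times a polynomial in the input length.*

*(b) For any fixed ε and α > 0, B = O(n^α log 2L), in expected polynomial time.*

**PROOF.** Take P = 1 and put σ = 1+ε/2. By Lemma 6(a), the nonnegative variable

Ψ = σ⁻¹ Σ_{priced e=(i,j)} ∫ψ_e(π_j−π_i) dν_e

has mean at most κ^K Z_LP/σ ≤ (1−ε/4)Z_LP. Hence Ψ ≤ Z_LP with probability at least ε/4.

In a regular run whose root has θ ∈ [3q³,1−3q³], Lemma 4(a) gives Y(s) = 0 and Y(t) = 1. By Markov's inequality, with probability at least 1−δ, at most a fraction δ of the roots have θ outside this range.

Combine these observations with Lemmas 4, 6 and 7. With probability at least ε/4−5δ ≥ ε/5, all of the following hold:

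- every run is regular and X is B-feasible;
- every ν_e has mass at most σ, and Ψ ≤ Z_LP;
- Ȳ(t)−Ȳ(s) ≥ 1−2δ.

Assume that they do. Give each original arc a, with priced link e = (i,j), the length

ℓ_a = ((Ȳ(j)−Ȳ(i))/σ − η)⁺.

The measure ν_e/σ has mass at most one, and ψ_e is convex and nondecreasing with ψ_e(0) = 0. Lemma 6(b) and Jensen's inequality therefore give

Σ_a φ_a(ℓ_a) ≤ Ψ ≤ Z_LP.

A simple s–t path avoiding X has fewer than n links. Along each of its breakable links, Ȳ/σ increases by at most η. Along the priced link of arc a, it increases by at most ℓ_a+η. So the ℓ-length of the path is at least

(1−2δ)/σ − nη ≥ 1−ε.

Let π′_v be the smaller of 1−ε and the ℓ-distance from s to v in G−X. Then π′_s = 0, π′_t = 1−ε, and π′_j−π′_i ≤ ℓ_a for every remaining arc a = (i,j). By Lemma 1,

Z(X,1−ε) ≤ Z_LP ≤ Z*(1).

The algorithm checks B-feasibility, the bound on Σφ_a(ℓ_a), and the distance bound. It repeats the rounding until all three hold, which takes at most 5/ε attempts in expectation. Model 2 has size L(n/η)^{O(K)}, and an attempt makes O(T(n²M)^K) calls. The expected time is thus (n/δ)^{O(K)} times a polynomial in the input length.

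For (a), take K = ⌈log₂ n⌉+2 and 1/δ = ⌈100K/ε⌉. For (b), take a constant K > 2+30/α, and let 1/δ be the larger of ⌈100K/ε⌉ and ⌈n^{2/(K−2)}⌉. Both choices satisfy (1). The bounds on B follow from B = O(K(Λ/δ)¹⁵ log 2L). ■

## 7. EXTENSIONS AND VARIANTS

Each result in this section holds with either choice of B and running time from Theorem 1.

### 7.1. Undirected and Hybrid Networks

Replace an undirected edge by two opposite arcs, each with the edge's data. For given potentials, at most one of the two has a positive potential difference, and only that one needs to be broken. The optimum therefore does not increase. In the output, break the edge if either arc is broken. Thus Theorem 1 also holds for undirected networks and for Wood's hybrid networks.

### 7.2. Particular Enemies

**COROLLARY 1.** *Let capacities, lengths, unit costs and transit times be nonnegative integers, and let conductances be positive rationals. In each case below we can find a B-feasible plan with the stated property. The comparison is always with the best feasible plan.*

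*(a) The maximum s–t flow is at most (1−ε)⁻¹ times the optimum.*

*(b) The s–t distance is at least (1−ε)² times the optimum.*

*(c) For a given demand D > 0, the minimum cost of shipping D/(1−ε)² units is at least the largest cost that can be forced for shipping D units. An impossible shipment has infinite cost.*

*(d) For a given horizon P, the amount that can reach t by time (1−ε)P is at most the optimal amount for horizon P.*

*(e) In an undirected resistor network, the effective s–t resistance is at least (1−ε)² times the optimum.*

**PROOF.** For (a), take φ_a(y) = u_ay⁺. Then Z(X,P) is P times the maximum flow.

For (b), take φ_a(y) = (y−c_a)⁺, where c_a is the length of a. Then Z(X,P) = 0 exactly when the distance is at least P. Let C = Σc_a. Apply Theorem 1 at the prices (1−ε)^{−k}, k = 0,1,…, through the first price with (1−ε)P > C, and keep the best plan. If the optimum is positive and finite, some price lies between 1−ε times the optimum and the optimum. If it is infinite, the last price yields a plan that separates s from t.

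For (c), take φ_a(y) = u_a(y−c_a)⁺ and use the same prices. By linear programming duality, the cost of shipping D units is sup_{P≥0} {PD−Z(X,P)}. Suppose that the optimum is positive and finite, and is attained by X*. For X* the supremum is attained at some P* ∈ [1,C], namely the length of the last shortest augmenting path. One of our prices P lies in [(1−ε)P*,P*]. The cost of shipping D/(1−ε)² units under the corresponding plan X is at least

PD/(1−ε) − Z(X,(1−ε)P) ≥ P*D − Z(X*,P*),

because Z(X*,·) is nondecreasing. If the optimum is infinite, the plan from (a) works. Keep the best of all these plans.

For (d), take φ_a(y) = u_a(y−c_a)⁺ with c_a the transit time. The maximum amount deliverable in continuous time by time P is Z(X,P) [18,19].

For (e), take φ_a(y) = k_a(y⁺)², where k_a is the conductance, and use Section 7.1. By Dirichlet's principle, Z(X,P) is P² divided by the effective resistance. ■

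### 7.3. Delays

In the model of Israeli and Wood [2], interdiction lengthens an arc instead of destroying it. Place an unbreakable arc of the increased length in parallel with the original. Corollary 1(b) then applies, with any number of resources.

## 8. TWO EXAMPLES

The first example shows why a stronger relaxation is needed. Place L stages in series. Stage l consists of L parallel arcs of unit capacity, each requiring one unit of resource l, and R_l = 1. Wood's LP relaxation breaks a fraction 1/L of every arc and has value zero. Yet every B-feasible plan leaves a flow of at least L−B. The proof of Theorem 1 shows that Model 2 has value at least (1−ε)(L−B). For fixed ε and large L, this is nearly 1−ε times the optimum L−1.

The second example shows why rounding to a cut is not enough. Place k stages in series, each consisting of an unbreakable arc of length 1 in parallel with a breakable arc of length 0. With unit requirements and an integer budget R ≤ k, the optimal distance is R. No cut can be destroyed, and breaking arcs within a single stage achieves distance only 1. The optimal potential has R separate small jumps. Our procedure allows for jumps of every size because the contribution of a call is scaled by the length of its interval.

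## 9. CONCLUSIONS

Wood's dual formulation supports a guarantee well beyond the case in which the dual describes a cut. For one commodity, convex arc costs and any number of resources, polylogarithmic excess resources suffice to match the optimal plan in randomized quasi-polynomial time, up to a factor 1−ε in the price. The network may be directed and need not be planar.

The exponents in the proof are large, and we make no claim that the procedure is practical. We have not obtained polylogarithmic excess in polynomial time. Nor does the theorem cover Wood's general multicommodity model, in which several potentials share the cost of an arc and would have to be rounded together.

## REFERENCES

1. R.K. Wood, Deterministic network interdiction, *Mathematical and Computer Modelling* 17 (2), 1–18 (1993).
2. E. Israeli and R.K. Wood, Shortest-path network interdiction, *Networks* 40, 97–111 (2002).
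3. C. Burch, R. Carr, S. Krumke, M. Marathe, C. Phillips and E. Sundberg, A decomposition-based pseudoapproximation algorithm for network flow inhibition, in *Network Interdiction and Stochastic Integer Programming*, Kluwer, 51–68 (2003).
4. S.R. Chestnut and R. Zenklusen, Interdicting structured combinatorial optimization problems with {0,1}-objectives, *Mathematics of Operations Research* 42, 144–166 (2017).
5. S.R. Chestnut and R. Zenklusen, Hardness and approximation for network flow interdiction, *Networks* 69, 378–387 (2017).
6. G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling and M. Skutella, Length-bounded cuts and flows, *ACM Transactions on Algorithms* 7 (1) (2010).
7. M. Charikar, N. Gupta and R. Schwartz, Local guarantees in graph cuts and clustering, *Proceedings of IPCO* (2017).
8. H.D. Sherali and W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM Journal on Discrete Mathematics* 3, 411–430 (1990).
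9. S. Li, C. Xu and R. Zhang, Polylogarithmic approximations for robust s-t path, *Proceedings of ICALP* (2024).
10. Y. Makarychev, M. Ovsiankin and E. Tani, Approximation algorithms for ℓ_p-shortest path and ℓ_p-group Steiner tree, arXiv:2404.17669 (2024).
11. J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces, *Israel Journal of Mathematics* 55, 257–266 (1986).
12. G.L. Miller, R. Peng, A. Vladu and S.C. Xu, Improved parallel algorithms for spanners and hopsets, *Proceedings of SPAA* (2015).
13. R.T. Rockafellar, *Network Flows and Monotropic Optimization*, Wiley (1984).
14. E. Lee, Improved hardness for cut, interdiction, and firefighter problems, *Proceedings of ICALP* (2017).
15. A. Kasperski and P. Zieliński, On the approximability of minmax (regret) network optimization problems, *Information Processing Letters* 109, 262–266 (2009).
16. G. Guruganesh, L. Sanità and C. Swamy, Improved region-growing and combinatorial algorithms for k-route cut problems, *Proceedings of SODA* (2015).
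17. W. Hoeffding, Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association* 58, 13–30 (1963).
18. L.R. Ford and D.R. Fulkerson, Constructing maximal dynamic flows from static flows, *Operations Research* 6, 419–433 (1958).
19. L. Fleischer and É. Tardos, Efficient continuous-time dynamic network flow algorithms, *Operations Research Letters* 23, 71–80 (1998).
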